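\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\DR}{D_{\mathrm R}}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{\bfseries\Large The Gain from Error Tolerance in\\ Covariant Quantum Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
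In binary hypothesis testing with unitary-covariant measurements, the Stein
exponent depends on the type-I error tolerance $\epsilon$. We ask how far it
can exceed the reverse relative entropy, which is its limit as
$\epsilon\downarrow0$, and we call the difference the gain.

For faithful states in any finite dimension, the gain is at most
$2\log\frac1{1-\epsilon}$. For $\epsilon\ge0.93$, its supremum over all pairs
of states is exactly $-2\log\cos(\pi\epsilon/2)$. For qubits this value is the
supremum at every $\epsilon$, while qutrits exceed it at small $\epsilon$.

For a null state $\rho$ with distinct eigenvalues, we identify the supremum of
the gain over the alternative with an extremal constant for polynomials on a
torus. This constant equals $\|\rho-I/d\|_2$ up to factors depending only on
$\epsilon$. The upper bound holds for every spectrum, so the gain at fixed
$\epsilon$ vanishes as the purity of $\rho$ tends to zero. For a fixed
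noncommuting pair whose null state has distinct eigenvalues, the gain has exact
order $\epsilon^3$ as $\epsilon\downarrow0$. We determine the coefficient for
qubits.
\end{abstract}

\section{Introduction}

\subsection{Error tolerance and covariant tests}

Consider testing $\rho^{\otimes n}$ against $\sigma^{\otimes n}$ for faithful
states on $\mathbb C^d$. The Stein exponent is the best decay rate of the
type-II error when the type-I error may be as large as a fixed
$\epsilon\in(0,1)$. With unrestricted measurements it equals the relative
entropy $D(\rho\Vert\sigma)$, so a larger tolerance brings no
improvement~\cite{HiaiPetz,OgawaNagaoka}.

Hayashi and Cheng~\cite{HC} found that this changes when the measurement must
be unitary covariant and only the classical decision rule is free. The
resulting exponent $B_\epsilon(\rho\Vert\sigma)$ tends to the reverse relative
entropy $\DR(\rho\Vert\sigma)$ as $\epsilon\downarrow0$ and to
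$D(\rho\Vert\sigma)$ as $\epsilon\uparrow1$. The first value is the exponent of
Keyl's measurement~\cite{Keyl} at every $\epsilon$. It is also the optimal rate
function of covariant tomography, by a theorem of Grootveld, Maloney, Pollack,
and Wu~\cite{GMPW}, and the Stein exponent against a full orbit of phase
rotations, by a theorem of Hayashi and Fang~\cite{HayashiFang}.

The two limits can be far apart. Their difference is unbounded already for
qubits, and it grows linearly under tensor powers. We ask how much of this
difference can be recovered at a fixed tolerance. Define the \emph{gain} and
its supremum over faithful alternatives by
\[
 G_\epsilon(\rho\Vert\sigma):=B_\epsilon(\rho\Vert\sigma)-\DR(\rho\Vert\sigma),
 \qquad
 G_\epsilon(\rho):=\sup_\sigma G_\epsilon(\rho\Vert\sigma).
\]
Is $G_\epsilon(\rho)$ finite at every tolerance, does it grow with the
dimension, and which feature of $\rho$ determines its size?

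The formula for $B_\epsilon$ in~\cite[Theorem~4.1]{HC} optimizes a regularized
relative entropy over subsets of the stabilizer of $\rho$, and these answers
cannot be read from it. The only quantitative result we know is
\cite[Theorem~4.6]{HC}. If $\rho$ has $s\ge2$ distinct eigenvalues, it bounds
the gain by a multiple of $\epsilon^{1/(s-1)}$ for small $\epsilon$. Both the
multiple and the admissible range of $\epsilon$ depend on $s$.

We reduce the question to the measure of the set where a polynomial is small on
a torus. In one variable this is a classical problem about
capacity~\cite{Lubinsky,Ransford}. Dimension-free estimates are known on convex
bodies~\cite{CarberyWright,NSV}, and dimension-free comparisons between $L^p$
norms and Mahler measure are known on the torus~\cite{DefantMastylo}. Our
polynomials are normalized by one extreme coefficient, and we need sharp
constants and the dependence on the Newton polytope. We prove the required
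estimates directly.

\subsection{Main results}

Let $r_1\ge\dots\ge r_d$ be the eigenvalues of $\rho$. We call $\rho$
\emph{nondegenerate} if they are distinct. Throughout, logarithms are natural
and
\[
 L_\epsilon:=\log\frac1{1-\epsilon},\qquad
 S_\epsilon:=-2\log\cos\frac{\pi\epsilon}2 .
\]
These satisfy $2L_\epsilon-2\log(\pi/2)\le S_\epsilon\le2L_\epsilon$.
Table~\ref{tab:summary} lists the results.

\begin{table}[htbp]
\centering
\caption{The gain for faithful states. The norm $\|\cdot\|_2$ is the
Hilbert--Schmidt norm, and $\asymp_\epsilon$ means equality up to positive
factors depending only on $\epsilon$. The last two rows concern a fixed pair as
$\epsilon\downarrow0$, with $\sigma$ written in an eigenbasis of $\rho$.}
\label{tab:summary}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lll@{}}
\toprule
Assumptions & Result & Theorem\\
\midrule
None & $G_\epsilon(\rho)\le2L_\epsilon$ & \ref{thm:universal}\\
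$\epsilon\ge0.93$ & $\sup_\rho G_\epsilon(\rho)=S_\epsilon$ & \ref{thm:universal}\\
$d=2$ & $G_\epsilon(\rho)=(r_1-r_2)S_\epsilon$ & \ref{thm:formula}\\
$\rho$ nondegenerate & $G_\epsilon(\rho)\asymp_\epsilon\|\rho-I/d\|_2$ & \ref{thm:purity}\\
$\rho$ nondegenerate, $[\rho,\sigma]\ne0$
 & $G_\epsilon(\rho\Vert\sigma)=\Theta(\epsilon^3)$ & \ref{thm:cubic}\\
$d=2$ & $\displaystyle\frac{G_\epsilon(\rho\Vert\sigma)}{\epsilon^3}\to
 \frac{\pi^2}6(r_1-r_2)\frac{|\sigma_{12}|^2}{\det\sigma}$ & \ref{thm:cubic}\\[2mm]
\bottomrule
\end{tabular}
\end{table}

At a fixed tolerance, the covariant exponent therefore stays within a constant
of $\DR$, however large $D-\DR$ is. The largest gain is given exactly by an
extremal problem for polynomials when $\rho$ is nondegenerate
(Theorem~\ref{thm:formula}). For every spectrum it is at most a multiple of
$(\Tr\rho^2)^{1/2}$. If each sample consists of $k$ independent sites in the
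same faithful state, the gain is exponentially small in $k$
(Corollary~\ref{cor:tensor}).

The bounds also apply without a covariance assumption. Suppose that a device
has $m$ settings and that, for every common rotation of the pair, some setting
tests it with vanishing type-I error. Then its guaranteed exponent is at most
$\DR+2\log m$ (Corollary~\ref{cor:settings}).

\section{Operational setting and notation}

Let $d\ge2$, and let $\rho,\sigma$ be faithful states on $\mathbb C^d$. Choose
the basis so that $\rho=\diag(r_1,\dots,r_d)$, and put $\gamma_j=r_j-r_{j+1}$
for $1\le j<d$. The stabilizer of $\rho$ in $U(d)$ is $H_\rho$, with Haar
probability measure $\mu$. It contains the torus $\T^d$ of diagonal unitaries
and equals $\T^d$ when $\rho$ is nondegenerate. For functions on a torus, $\Pr$
and $\E$ refer to Haar measure.

\subsection{The covariant Stein exponent}

A POVM $M_n$ on $(\mathbb C^d)^{\otimes n}$ is covariant if $U(d)$ acts
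measurably on its standard Borel outcome space and
$M_n(UA)=U^{\otimes n}M_n(A)(U^\dagger)^{\otimes n}$. A covariant test is such a
POVM followed by any randomized decision rule. Let $\beta_n(\epsilon)$ be the
infimum of the type-II error over covariant tests with type-I error at most
$\epsilon$, and put
$B_\epsilon(\rho\Vert\sigma)=\lim_n-\frac1n\log\beta_n(\epsilon)$.

Write $\Delta_j$ for the leading principal minor of order $j$. For a
nonincreasing vector $a$, put
$\Delta^a=\prod_{j\le d}\Delta_j^{a_j-a_{j+1}}$ with $a_{d+1}=0$. With $H$ the
Shannon entropy,
\[
 \DR(\rho\Vert\sigma)=-H(r)-\log\Delta^r(\sigma).
\]
This value is unchanged when $\sigma$ is conjugated by an element of $H_\rho$.
We use the following results of Hayashi and Cheng.

\begin{proposition}[{\cite[Theorem~4.1, Proposition~4.3, Lemma~I.2(i)]{HC}}]
\label{prop:HC}
The limit $B_\epsilon(\rho\Vert\sigma)$ exists, is continuous in
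$\epsilon\in(0,1)$, and is at least $\DR(\rho\Vert\sigma)$. For every
$R<B_\epsilon(\rho\Vert\sigma)$ there are a compact $K\subset H_\rho$ with
$\mu(K)\ge1-\epsilon$ and effects $0\le T_n\le I$ such that
$\Tr\rho^{\otimes n}T_n\to1$ and, for large $n$,
\[
 \sup_{h\in K}\Tr(h^\dagger\sigma h)^{\otimes n}T_n\le e^{-nR}.
\]
\end{proposition}

\subsection{Seed measurements}

We use standard facts from representation theory~\cite{FultonHarris,Keyl}.
Let $\cN$ be the group of upper triangular matrices with unit diagonal. For a
Young diagram $\lambda$ with at most $d$ rows, let $\pi_\lambda$ be the
irreducible representation of $GL(d)$, of dimension $d_\lambda$. Its unit
highest-weight vector $v_\lambda$ is fixed by $\cN$ and satisfies
$\langle v_\lambda,\pi_\lambda(Y)v_\lambda\rangle=\Delta^\lambda(Y)$. Its
weights are the integer vectors $\nu\prec\lambda$, meaning those in the convex
hull of the permutations of $\lambda$. The \emph{gaps} of $\lambda$ are the
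numbers $\lambda_j-\lambda_{j+1}$ for $j<d$.

Schur--Weyl duality gives
$X^{\otimes n}\simeq\bigoplus_{\lambda\vdash n}\pi_\lambda(X)\otimes I_{m_\lambda}$.
The number of diagrams and the dimensions $d_\lambda$ are polynomial in $n$, and
$\log m_\lambda=nH(\lambda/n)+O(\log n)$. Hence, when $\lambda/n\to r$,
\begin{equation}\label{eq:keyl-rate}
 m_\lambda\Delta^\lambda(h^\dagger\sigma h)=e^{-n\DR(\rho\Vert\sigma)+o(n)}
 \qquad\text{uniformly in }h\in H_\rho.
\end{equation}
A unit vector $w$ in each block, called a seed, defines a covariant measurement
with outcome $(\lambda,U)$. Its density under $X^{\otimes n}$, relative to Haar
measure on $U(d)$, is
\begin{equation}\label{eq:density}
 m_\lambda d_\lambda\langle w,\pi_\lambda(U^\dagger XU)w\rangle .
\end{equation}
Call $\lambda$ \emph{typical} if $\|\lambda/n-r\|_1\le n^{-1/4}$. Under $\rho$
this event has probability tending to one, whatever the seeds
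are~\cite{KeylWerner}. The seeds $v_\lambda$ give Keyl's measurement. Its
estimate $U\diag(\lambda/n)U^\dagger$ is consistent, so for that measurement
$\dist(U,H_\rho)\to0$ in probability under $\rho$.

\subsection{Seeds as polynomials}

Inner products are linear in the second argument. Associate with a vector $w$
the polynomial
\[
 f_w(u)=\langle v_\lambda,\pi_\lambda(u)w\rangle,\qquad u\in\cN,
\]
and let $\cF_\lambda$ be the space of these polynomials. This is the
Borel--Weil model in an affine chart. The vectors
$\pi_\lambda(u^\dagger)v_\lambda$ span the representation, so $f_w$ determines
$w$. The space $\cF_\lambda$ contains the constants and is invariant under
conjugation of $u$ by invertible diagonal matrices. Projecting a tensor product
onto the component generated by $v_\lambda\otimes v_\nu$ shows that
$\cF_\lambda\cF_\nu\subset\cF_{\lambda+\nu}$. The space $\cF_\lambda$ depends
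only on the gaps of $\lambda$ and increases with them.

For the exterior power $\wedge^j\mathbb C^d$, the space is spanned by the minors
$p_J(u)$ with rows $[j]=\{1,\dots,j\}$ and columns $J$. These minors include
$p_{[j]}=1$ and the entries $u_{jl}$ with $l>j$.

For $Y>0$ and a nonincreasing vector $a$, define
\[
 W_j(u,Y)=\Delta_j(uY^{-1}u^\dagger)\Delta_j(Y),\qquad
 W^a=\prod_{j<d}W_j^{a_j-a_{j+1}}.
\]
If $p=(p_J(u))_J$ is the row vector of minors, the Cauchy--Binet and
Cauchy--Schwarz formulas give
\begin{equation}\label{eq:W-minors}
 W_j(u,Y)=\Delta_j(Y)\,p\,(\wedge^jY)^{-1}p^\dagger\ge1,\qquad
 W_j(u,I)=\sum_J|p_J(u)|^2.
\end{equation}
Every $Y>0$ can be written as $b^\dagger\Lambda b$ with $b\in\cN$ and
$\Lambda>0$ diagonal. Then
\begin{equation}\label{eq:W-shift}
 W_j(u,b^\dagger\Lambda b)=W_j(\Lambda^{1/2}ub^{-1}\Lambda^{-1/2},I).
\end{equation}
The next lemma extends the qubit estimate in~\cite[Theorem~4.15]{HC} by the same
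argument.

\begin{lemma}[Matrix elements and weighted suprema]\label{lem:sup}
For every vector $w$ and every $Y>0$,
\[
 \sup_{u\in\cN}\frac{|f_w(u)|^2}{W^\lambda(u,Y)}
 \le\frac{\langle w,\pi_\lambda(Y)w\rangle}{\Delta^\lambda(Y)}
 \le d_\lambda\sup_{u\in\cN}\frac{|f_w(u)|^2}{W^\lambda(u,Y)}.
\]
\end{lemma}

\begin{proof}
Since $\det u=1$, we have
$W^\lambda(u,Y)=\Delta^\lambda(uY^{-1}u^\dagger)\Delta^\lambda(Y)$. The first
inequality is then Cauchy--Schwarz. For the second, Schur orthogonality gives
\[
 \langle w,\pi_\lambda(Y)w\rangle
 =d_\lambda\int|\langle\pi_\lambda(Y^{1/2}U)v_\lambda,w\rangle|^2\,dU.
\]
For almost every $U$, Gaussian elimination gives
$\pi_\lambda(Y^{1/2}U)v_\lambda=\alpha\,\pi_\lambda(u^\dagger)v_\lambda$ with
$u\in\cN$ and $\alpha\in\mathbb C$. Applying $\pi_\lambda(Y^{-1/2})$ and taking
norms shows that $|\alpha|^{-2}=\Delta^\lambda(uY^{-1}u^\dagger)$.
\end{proof}

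Call a polynomial \emph{$\lambda$-monic} if it has the form
$P(t)=\sum_{\nu\prec\lambda}c_\nu t^\nu$ with $c_\lambda=1$. For $b\in\cN$ and
$t\in\T^d$, write $b_t=t^\dagger bt$. The function
\begin{equation}\label{eq:P}
 P(t)=t^\lambda f_w(b_t)
 =\langle\pi_\lambda(b^\dagger)v_\lambda,\pi_\lambda(t)w\rangle
\end{equation}
involves only the weights of $\pi_\lambda$, and its coefficient of $t^\lambda$
is $f_w(I)$. It is therefore $\lambda$-monic exactly when $f_w(I)=1$.

\section{The largest gain}

\subsection{Formulas and bounds}

Let $\cR_\epsilon(r)$ be the supremum of all $x\ge0$ for which there are a real
number $n>0$, a diagram $\lambda$ with gaps at most $n\gamma_j$, and a
$\lambda$-monic polynomial $P$ such that
\begin{equation}\label{eq:small}
 \Pr\{|P|^2\le e^{-nx}\}\ge1-\epsilon .
\end{equation}

\begin{theorem}[Extremal formula for the gain]\label{thm:formula}
If $\rho$ is faithful and nondegenerate, then
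$G_\epsilon(\rho)=\cR_\epsilon(r)$ for $0<\epsilon<1$. For every faithful qubit
state,
\[
 G_\epsilon(\rho)=(r_1-r_2)S_\epsilon .
\]
\end{theorem}

\begin{theorem}[Universal bound]\label{thm:universal}
For faithful $\rho,\sigma$ in any finite dimension and $0<\epsilon<1$,
\[
 B_\epsilon(\rho\Vert\sigma)\le\DR(\rho\Vert\sigma)+2\log\frac1{1-\epsilon}.
\]
If $\epsilon\ge0.93$, then $\sup_\rho G_\epsilon(\rho)=S_\epsilon$ in every
dimension $d\ge2$. For all sufficiently small $\epsilon$, the qutrit state
$\rho=\diag(103,3,1)/107$ satisfies $G_\epsilon(\rho)>S_\epsilon$.
\end{theorem}

\begin{theorem}[Dependence on the null state]\label{thm:purity}
For every faithful $\rho$ and $0<\epsilon<1$,
\begin{equation}\label{eq:purity-upper}
 G_\epsilon(\rho)\le4\sqrt{2L_\epsilon}\,\|\rho-I/d\|_2+2L_\epsilon(r_1-r_d).
\end{equation}
There is $c_\epsilon>0$, depending only on $\epsilon$, such that every faithful
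nondegenerate $\rho$ satisfies
\begin{equation}\label{eq:purity-lower}
 G_\epsilon(\rho)\ge\max\{c_\epsilon\|\rho-I/d\|_2,\ (r_1-r_d)S_\epsilon\}.
\end{equation}
\end{theorem}

Since $r_1-r_d\le\sqrt2\|\rho-I/d\|_2$, the two bounds give
$G_\epsilon(\rho)\asymp_\epsilon\|\rho-I/d\|_2$ for nondegenerate $\rho$. For a
fixed nondegenerate $\rho$, they also give
$G_\epsilon(\rho)\sim2(r_1-r_d)L_\epsilon$ as $\epsilon\uparrow1$.

To see why polynomials appear, note that a covariant measurement cannot select
an orientation within $H_\rho$ when the input is $\rho$. The rule may discard a
fraction $\epsilon$ of these orientations. A seed improves on Keyl's if its
polynomial \eqref{eq:P} is exponentially small on the remaining ones. Acceptance
of $\rho$ fixes the leading coefficient, which limits how small the polynomial
can be.

\subsection{Direct bounds}

We first turn polynomials on $\cN$ into tests. We then show that any monic
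polynomial can be realized by a suitable alternative state.

\begin{proposition}[Tests from polynomials]\label{prop:direct}
Let $K\subset H_\rho$ be compact with $\mu(K)\ge1-\epsilon$, and let $x\ge0$.
Suppose that for each large integer $k$ there is $f_k\in\cF_\nu$, where $\nu$
has gaps at most $k\gamma_j$, such that $f_k(I)=1$ and
\begin{equation}\label{eq:direct}
 |f_k(u)|^2\le e^{o(k)}W^{kr}(u,I),\qquad
 |f_k(u)|^2\le e^{-kx+o(k)}W^{kr}(u,h^\dagger\sigma h),
\end{equation}
uniformly in $u\in\cN$ and $h\in K$. Then $G_\epsilon(\rho\Vert\sigma)\ge x$.
\end{proposition}

\begin{proof}
Fix $0<\eta<1/2$ and put $k=\lfloor(1-2\eta)n\rfloor$. For large $n$, every
typical $\lambda$ has gaps at least $(k+\eta n)\gamma_j$. Thus $f_k=f_w$ for a
vector $w$ in that block, and $\|w\|\ge|f_w(I)|=1$. Use the seed $w/\|w\|$ in
typical blocks and any seed elsewhere. Since $W^\lambda\ge W^{kr}$,
Lemma~\ref{lem:sup} bounds the density \eqref{eq:density} in a typical block by
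\begin{equation}\label{eq:density-bound}
 d_\lambda^2\,m_\lambda\Delta^\lambda(Y)\sup_u\frac{|f_k(u)|^2}{W^{kr}(u,Y)},
 \qquad Y=U^\dagger XU.
\end{equation}

Take $X=\rho$ and put $\theta_j(U)=\Delta_j(Y)/(r_1\cdots r_j)\le1$. The largest
eigenvalue of $\wedge^jY$ is $r_1\cdots r_j$, so \eqref{eq:W-minors} gives
$W_j(u,Y)\ge\theta_jW_j(u,I)$. Also $m_\lambda\prod_ir_i^{\lambda_i}\le1$, so
$m_\lambda\Delta^\lambda(Y)\le\prod_j\theta_j^{(k+\eta n)\gamma_j}$. By the first
hypothesis, \eqref{eq:density-bound} is at most
\[
 e^{o(n)}\Bigl(\prod_{j<d}\theta_j(U)^{\gamma_j}\Bigr)^{\eta n}.
\]
When $\gamma_j>0$, the equality $\theta_j=1$ forces $U$ to preserve the span of
the first $j$ basis vectors. The product therefore equals one only on $H_\rho$,
and $\dist(U,H_\rho)\to0$ in probability. The law of $U$ is invariant under left
multiplication by $H_\rho$, so it converges weakly to $\mu$.

Choose an open neighborhood $O$ of $K$ in $U(d)$ such that each $U\in O$
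satisfies $U^\dagger\sigma U\le e^\eta h^\dagger\sigma h$ for some $h\in K$.
Accept when $\lambda$ is typical and $U\in O$. The lower limit of the null
acceptance probability is at least $\mu(K)$. By \eqref{eq:keyl-rate},
\eqref{eq:density-bound}, and the second hypothesis, the type-II error is at
most $e^{-n\DR(\rho\Vert\sigma)-kx+n\eta+o(n)}$. Hence
$G_{\epsilon'}(\rho\Vert\sigma)\ge(1-2\eta)x-\eta$ for every
$\epsilon'>\epsilon$. Let $\eta\downarrow0$ and use continuity in the tolerance.
\end{proof}

\begin{proposition}[Realization of a monic polynomial]\label{prop:realize}
If $\rho$ is nondegenerate, then $G_\epsilon(\rho)\ge\cR_\epsilon(r)$.
\end{proposition}

\begin{proof}
Let $P,\lambda,n,x$ be as in the definition of $\cR_\epsilon(r)$, and fix
$0\le x'<x$. Let $K\subset\T^d=H_\rho$ be the compact set in \eqref{eq:small}.

\smallskip\noindent\textbf{Step 1. Extension to $\cN$.}
Each weight component of $\pi_\lambda(b^\dagger)v_\lambda$ is a polynomial in
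the conjugates of the entries of $b$. None vanishes identically, because these
vectors span the representation. Choose $b\in\cN$ for which all the components
are nonzero. Then $P$ has the form \eqref{eq:P} for some $w$. The polynomial
$f=f_w$ satisfies $f(I)=1$ and $|f(b_t)|^2\le e^{-nx}$ on $K$.

\smallskip\noindent\textbf{Step 2. Removing the linear term.}
Write $f=1+\sum_{j<d}\ell_j+O(\|u-I\|^2)$, where $\ell_j$ is a linear form in
the entries $u_{jl}$ with $l>j$. For an integer $m$, replace $f$ by
$f^m\prod_j(1-m\ell_j)$ and $n$ by $mn+1/\min_j\gamma_j$. The new polynomial
again belongs to a space whose diagram has gaps at most $n\gamma_j$. At the
points $b_t$, the extra factors grow only polynomially in $m$. For large $m$ we
may therefore assume
\[
 f(u)=1+O(\|u-I\|^2),\qquad |f(b_t)|^{2/n}<e^{-x'}\quad(t\in K).
\]

\smallskip\noindent\textbf{Step 3. Dilation.}
For $R\ge1$, let $\delta_R$ be the automorphism of $\cN$ that multiplies
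$u_{jl}$ by $R^{l-j}$. It is a diagonal conjugation, and it multiplies every
minor $p_J$ with $J\ne[j]$ by a positive integer power of $R$. We claim that for
large $R$,
\begin{equation}\label{eq:dilated}
 |f(u)|^{2/n}\le W^r(\delta_Ru,I),\qquad
 |f(ub_t)|^{2/n}\le e^{-x'}W^r(\delta_Ru,I)\qquad(u\in\cN,\ t\in K).
\end{equation}
The function $W^r(\delta_Ru,I)$ is nondecreasing in $R$ and is at least
$\prod_j(1+R^2\sum_{l>j}|u_{jl}|^2)^{\gamma_j}$. By Step~2, both inequalities
hold on one neighborhood of $I$ for all large $R$. Lemma~\ref{lem:sup}, applied
with $Y=I$ to $f$ and its translates, bounds both left sides by a constant times
$W^r(u,I)$. Outside the neighborhood, $W^r(\delta_Ru,I)/W^r(u,I)\to\infty$
uniformly, by \eqref{eq:W-minors} and $\min_j\gamma_j>0$. This proves the claim.

Put $\hat b=\delta_Rb$ and
$\sigma=\hat b^\dagger\hat b/\Tr\hat b^\dagger\hat b$. Equation
\eqref{eq:W-shift} gives $W^r(u,t^\dagger\sigma t)=W^r(u\hat b_t^{-1},I)$. By
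\eqref{eq:dilated}, the polynomials
$f_k=(f\circ\delta_R^{-1})^{\lfloor k/n\rfloor}$ satisfy \eqref{eq:direct} with
$x'$ in place of $x$. Hence $G_\epsilon(\rho\Vert\sigma)\ge x'$.
\end{proof}

\subsection{Converse bound}

The converse extracts a polynomial from an arbitrary test. Repeated eigenvalues
are allowed.

\begin{proposition}[Polynomials from tests]\label{prop:converse}
Let $x<G_\epsilon(\rho\Vert\sigma)$. There are $h_0\in H_\rho$ and a compact set
$A\subset\T^d$ of measure at least $1-\epsilon$ with the following property. Put
$\sigma_0=h_0^\dagger\sigma h_0$. Along a sequence of blocklengths, there are
$\lambda\vdash n$ with $\lambda/n\to r$ and $f\in\cF_\lambda$ with $f(I)=1$ such
that
\begin{equation}\label{eq:converse}
 |f(u)|^2\le e^{-nx}W^\lambda(u,t^\dagger\sigma_0t)\qquad(u\in\cN,\ t\in A).
\end{equation}
In particular, \eqref{eq:small} holds for a $\lambda$-monic polynomial.
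\end{proposition}

\begin{proof}
Choose $R$ with $\DR(\rho\Vert\sigma)+x<R<B_\epsilon(\rho\Vert\sigma)$, and take
$K$ and $T_n$ from Proposition~\ref{prop:HC}. After averaging over permutations,
$T_n=\bigoplus_\lambda T_\lambda\otimes I$. Let $Q(U)$ be the unitary obtained
by Gram--Schmidt orthogonalization of the columns of $\rho^{1/2}U$. The map $Q$
is continuous and fixes every point of $H_\rho$. Schur orthogonality gives
\[
 \Tr\rho^{\otimes n}T_n=\sum_\lambda\int
 m_\lambda d_\lambda\Delta^\lambda(U^\dagger\rho U)\,
 \langle\pi_\lambda(Q(U))v_\lambda,T_\lambda\pi_\lambda(Q(U))v_\lambda\rangle\,dU.
\]
This is an expectation under Keyl's outcome law, and it tends to one. Along a
subsequence we can thus choose typical $\lambda$ and unitaries
$Q_n\to Q_\infty\in H_\rho$ such that
$T'=\pi_\lambda(Q_n)^\dagger T_\lambda\pi_\lambda(Q_n)$ satisfies
$\langle v_\lambda,T'v_\lambda\rangle\ge1/2$.

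Put $w=T'v_\lambda/\langle v_\lambda,T'v_\lambda\rangle$. Then $f_w(I)=1$ and
$|w\rangle\langle w|\le2T'$. Consequently,
\[
 m_\lambda\langle w,\pi_\lambda(Q_n^\dagger h^\dagger\sigma hQ_n)w\rangle
 \le2e^{-nR}\qquad(h\in K).
\]
Because $\sigma$ is faithful, replacing $Q_n$ by $Q_\infty$ costs a factor
$e^{o(n)}$. By \eqref{eq:keyl-rate} and Lemma~\ref{lem:sup}, for large $n$ we
have $|f_w(u)|^2\le e^{-nx}W^\lambda(u,h^\dagger\sigma h)$ for all
$h\in KQ_\infty$.

By Fubini's theorem, there is $h_0\in H_\rho$ for which
$A=\{t\in\T^d:h_0t\in KQ_\infty\}$ has measure at least $1-\epsilon$. This proves
\eqref{eq:converse}. Finally, write $\sigma_0=b^\dagger\Lambda b$. Equation
\eqref{eq:W-shift} gives $W^\lambda(b_t,t^\dagger\sigma_0t)=1$, so the polynomial
\eqref{eq:P} satisfies \eqref{eq:small}.
\end{proof}

\subsection{Small values of monic polynomials}

For $\delta\ge0$ and $0\le y<1$, define
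\[
 F(\delta)=\frac2\pi\arcsin\min\{\delta,1\},\qquad
 \chi(y)=\log\E|1-\zeta|^{-y}=\log\frac{\Gamma(1-y)}{\Gamma(1-y/2)^2},
\]
where $\zeta$ is uniform on $\T$. The Taylor series of $\log\Gamma$ gives
$\chi(y)=\sum_{k\ge2}\eta_ky^k/k$, with
$\eta_k=\sum_{l\ge1}(-1)^{l-1}l^{-k}\in(0,1)$. Hence $\chi(y)/y^2$ is increasing
and
\begin{equation}\label{eq:chi}
 \chi(y)\le\frac{y^2}{2(1-y)}.
\end{equation}
We also use the value $e^{\chi(3/4)}=\Gamma(1/4)/\Gamma(5/8)^2<1.77$.

\begin{lemma}[One variable]\label{lem:one}
Let $q$ be a monic polynomial of degree at most $k$, where $k\ge1$. On $\T$,
\[
 \Pr\{|q|\le\delta^k\}\le F(\delta),\qquad
 \E|q|^{-y/k}\le e^{\chi(y)},\qquad \E\log|q|\ge0 .
\]
Conversely, for $x<S_\epsilon$ and all large $k$, some monic polynomial of degree
$k$ satisfies $|q|^2\le e^{-kx}$ on an arc of measure $1-\epsilon$.
\end{lemma}

\begin{proof}
Multiplying by a power of the variable, we may assume that the degree is $k$.
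We use three classical facts~\cite[Chapter~5]{Ransford}. The set
$\{|q|\le\delta^k\}\subset\mathbb C$ has logarithmic capacity $\delta$. A compact
subset of $\T$ of normalized measure $s$ has capacity at least $\sin(\pi s/2)$,
with equality for an arc. On a compact set, the $k$th root of the least supremum
norm of a monic polynomial of degree $k$ converges to the capacity. These give
the first inequality and the last assertion.

By Parseval's identity for $(1-\alpha\zeta)^{-y/2}$, the mean
$\E|\zeta-\alpha|^{-y}$ increases with $|\alpha|$ on $[0,1]$. For $|\alpha|>1$ it
is at most the mean for $1/\bar\alpha$. It is therefore at most $e^{\chi(y)}$.
H\"older's inequality over the $k$ linear factors gives the second inequality.
The third is Jensen's formula.
\end{proof}

Let $P$ be $\lambda$-monic. Every exponent lies between $\lambda_d$ and
$\lambda_1$. The coefficient $P_1$ of $t_1^{\lambda_1}$ is
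$(\lambda_2,\dots,\lambda_d)$-monic. For almost all values of the other
variables, $t_1^{-\lambda_d}P/P_1$ is monic in $t_1$ of degree
$\lambda_1-\lambda_d$. Likewise, the coefficient of $t_d^{\lambda_d}$ is
$(\lambda_1,\dots,\lambda_{d-1})$-monic, and the corresponding quotient is, up to
a power of $t_d$, monic in $t_d^{-1}$ of the same degree.

We can thus integrate out the variables one at a time, from either end. If
$k_1,\dots,k_{d-1}$ bound the successive degrees, Lemma~\ref{lem:one} gives
\begin{equation}\label{eq:peel}
 \E\log|P|\ge0,\qquad
 \log\E|P|^{-p}\le\sum_i\chi(pk_i)\quad\text{for }p>0\text{ with }p\max_ik_i<1 .
\end{equation}

\begin{proposition}[Dimension-free estimates]\label{prop:small}
Let $\lambda\vdash n$, put $a=\lambda/n$, and let $P$ be $\lambda$-monic. Write
$\tau(\delta)=\Pr\{|P|\le\delta^n\}$.

\noindent\textbf{(i)} If \eqref{eq:small} holds, then
$x\le4\sqrt{2L_\epsilon}\,\bigl(\sum_i(a_i-1/d)^2\bigr)^{1/2}+2L_\epsilon(a_1-a_d)$.

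\noindent\textbf{(ii)} For every $\delta>0$, $\tau(\delta)\le\delta$.

\noindent\textbf{(iii)} For $0<\delta\le1/8$, $\tau(\delta)\le F(\delta)$.
\end{proposition}

\begin{proof}
\textbf{(i)} Remove the variables alternately from the two ends. The degrees
divided by $n$ are $a_1-a_d$, $a_2-a_d$, $a_2-a_{d-1}$, and so on. Each index
occurs at most twice, so the sum $v$ of their squares is at most
$4\sum_i(a_i-1/d)^2$. Apply Markov's inequality, \eqref{eq:chi}, and
\eqref{eq:peel} with $1/(pn)=a_1-a_d+s$, where $s>0$. The result is
\[
 \frac x2\le L_\epsilon(a_1-a_d+s)+\frac v{2s}.
\]
Taking the infimum over $s$ proves (i).

\smallskip\noindent\textbf{(ii) Small $\delta$.}
Put $Z=|P_1|^{-1/\lambda_1}$. Conditioning on $t_2,\dots,t_d$ gives
\begin{equation}\label{eq:first-step}
 \tau(\delta)\le\E F(\delta^{1/a_1}Z).
\end{equation}
For $0<p\le1/a_1$ we have $F(s)\le s^{pa_1}$. Apply \eqref{eq:peel} to $P_1$,
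removing $t_2,t_3,\dots$ in order, with degree bounds $\lambda_2,\lambda_3,\dots$.
If $pa_2<1$, we obtain
\[
 \tau(\delta)\le\delta^p\exp\sum_{j\ge2}\chi(pa_j).
\]
If $a_1\le2/3$, take $p=3/2$. For $j\ge2$ we have $a_j\le1/2$, hence
$\chi(pa_j)\le4a_j^2\chi(3/4)$. Also $\sum_{j\ge2}a_j^2\le a_1(1-a_1)\le1/4$.
Thus
\begin{equation}\label{eq:three-halves}
 \tau(\delta)\le1.77\,\delta^{3/2}\qquad(a_1\le2/3).
\end{equation}
If $a_1>2/3$, take $p=1/a_1=1+y$, where $0\le y<1/2$. Then
$\sum_{j\ge2}\chi(pa_j)\le\chi(y)\le y/2$, and
$\tau(\delta)\le\delta(\delta\sqrt e)^y$. In both cases $\tau(\delta)\le\delta$
for $\delta\le0.3$.

\smallskip\noindent\textbf{(ii) Large $\delta$.}
We use a spectral-gap argument of the kind that bounds hitting times of
reversible Markov chains~\cite{AldousBrown}. Suppose that
$\tau:=\tau(\delta)>\delta$, so that $0.3<\delta<\tau\le1$. The function
$V=\max\{0,\log(|P|^{1/n}/\delta)\}$ is continuous and plurisubharmonic on
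$\mathbb C^d$. Homogeneity of $P$ and the Poisson inequality in each variable
give, for $0<s<1$ and $t\in\T^d$,
\[
 V(t)+\log s\le V(st)\le\sum_{k\in\mathbb Z^d}s^{\|k\|_1}\widehat V(k)t^k.
\]
Since $V$ is invariant under a common phase, every nonzero frequency of $V$ has
$\|k\|_1\ge2$. Multiplying by $V$ and integrating gives
$(1-s^2)\Var V\le\log(1/s)\,\E V$. Letting $s\uparrow1$ yields $2\Var V\le\E V$.

The function $V$ vanishes with probability $\tau$, so Cauchy--Schwarz gives
$\tau(\E V)^2\le(1-\tau)\Var V$. Moreover, $\E V\ge\log(1/\delta)>0$ by
\eqref{eq:peel}. Therefore
\[
 2\log\frac1\delta\le2\,\E V\le\frac1\tau-1\le2\log\frac1\tau .
\]
The last step uses $s-1\le2\log s$ on $[1,10/3]$. This contradicts
$\delta<\tau$.

\smallskip\noindent\textbf{(iii)}
If $a_1\le2/3$, then \eqref{eq:three-halves} gives
$\tau(\delta)\le2\delta/\pi\le F(\delta)$, because $1.77/\sqrt8<2/\pi$. If
$a_1=1$, then $Z=1$ and \eqref{eq:first-step} applies. In the remaining case,
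$1/a_1=1+y$ with $0<y<1/2$. Put $\delta'=\delta^{1+y}$.

The arcsine series has nonnegative coefficients, so $\log F(e^s)$ is convex for
$s\le0$. Its chord from $\log\delta'$ to $0$ has slope at most
$1+\log(\pi/2)/\log8<5/4$. Hence
$F(\delta'Z)\le F(\delta')\max\{1,Z\}^{5/4}$. Part (ii), applied to $P_1$, gives
$\Pr\{Z\ge z\}\le z^{-1/y}$. Convexity of $F$ on $[0,1]$ gives
$F(\delta')\le\delta^yF(\delta)$. Substituting in \eqref{eq:first-step},
\[
 \tau(\delta)\le F(\delta)\,\frac{8^{-y}}{1-5y/4}\le F(\delta).
\]
Here $8^{-y}\le1-5y/4$ holds at $y=0$ and $y=1/2$, and between them by
convexity.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Proposition~\ref{prop:realize} gives one inequality. When all $\gamma_j$ are
positive, the diagrams in Proposition~\ref{prop:converse} have gaps at most
$n(1+o(1))\gamma_j$, which gives the other. For $d=2$, a $\lambda$-monic
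polynomial is a monomial times an arbitrary monic polynomial of degree
$\lambda_1-\lambda_2$ in $t_1/t_2$. Lemma~\ref{lem:one} then gives
$\cR_\epsilon(r)=(r_1-r_2)S_\epsilon$. For $\rho=I/2$ the gain is zero by
Propositions~\ref{prop:converse} and~\ref{prop:small}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:purity}]
Propositions~\ref{prop:converse} and~\ref{prop:small}(i) give
\eqref{eq:purity-upper}. For the lower bounds, take $\lambda$ with gaps
$\lfloor n\gamma_j\rfloor$. For $j\le d/2$, put
\begin{equation}\label{eq:pairs}
 z_j=t_{d+1-j}/t_j,\qquad k_j=\lambda_j-\lambda_{d+1-j}.
\end{equation}
The $z_j$ are independent and uniform on $\T$. If $Q(0)=1$ and $Q$ has degree at
most $k_j$ in $z_j$, then $t^\lambda Q(z)$ is $\lambda$-monic. Indeed, its
exponents lie in the convex hull of the images of $\lambda$ under products of
the transpositions $(j,d+1-j)$.

Take $Q=z_1^{k_1}q(1/z_1)$, with $q$ from the last assertion of
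Lemma~\ref{lem:one}. Letting $n\to\infty$ gives
$\cR_\epsilon(r)\ge(r_1-r_d)S_\epsilon$. Appendix~\ref{app:HS} constructs a
polynomial in all the $z_j$ that gives
$\cR_\epsilon(r)\ge c_\epsilon\|\rho-I/d\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $x<G_\epsilon(\rho\Vert\sigma)$ and $\delta=e^{-x/2}$.
Propositions~\ref{prop:converse} and~\ref{prop:small}(ii) give
$1-\epsilon\le\delta$, that is, $x\le2L_\epsilon$. Now let $\epsilon\ge0.93$. If
$\delta\le1/8$, part (iii) gives $1-\epsilon\le F(\delta)$. If $\delta>1/8$, the
same inequality holds because $F(1/8)>0.07$. Hence $x\le S_\epsilon$. Letting
$r_1\to1$ in \eqref{eq:purity-lower} shows that $S_\epsilon$ is the supremum.
The qutrit example is proved in Appendix~\ref{app:qutrit}.
\end{proof}

\section{The gain at small error}

\subsection{The cubic law}

For qubits, the supremum $G_\epsilon(\rho)$ is quadratic at small $\epsilon$.
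For a fixed faithful alternative, the gain is smaller by a further power of
$\epsilon$.

\begin{theorem}[Small-error behavior]\label{thm:cubic}
Let $\rho,\sigma$ be faithful, and let $\kappa(\sigma)$ be the ratio of the
largest and smallest eigenvalues of $\sigma$.

\noindent\textbf{(i) Upper bound.} For $0<\epsilon<1$,
\[
 G_\epsilon(\rho\Vert\sigma)\le\frac{\pi^2}3(d-1)^2\kappa(\sigma)\,\epsilon^3 .
\]
\noindent\textbf{(ii) Lower bounds.} If $[\rho,\sigma]\ne0$, then
$G_\epsilon(\rho\Vert\sigma)>0$ for every $0<\epsilon<1$. If in addition $\rho$
is nondegenerate, then
$\liminf_{\epsilon\downarrow0}G_\epsilon(\rho\Vert\sigma)/\epsilon^3>0$.

\noindent\textbf{(iii) Qubit coefficient.} If $d=2$, then
\[
 \lim_{\epsilon\downarrow0}\frac{G_\epsilon(\rho\Vert\sigma)}{\epsilon^3}
 =\frac{\pi^2}6(r_1-r_2)\frac{|\sigma_{12}|^2}{\det\sigma}.
\]
\end{theorem}

The pair plotted in~\cite[Figure~1]{HC} has $r_1-r_2=4/5$, $\sigma_{12}=2/5$, and
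$\det\sigma=9/100$. Its exponent is therefore
$B_\epsilon=\frac45\log\frac95+\frac{32\pi^2}{135}\epsilon^3+o(\epsilon^3)$.

\subsection{Direct bounds}\label{subsec:cubic-direct}

We use seeds that are polynomials in a single minor. Suppose that
$[\rho,\sigma]\ne0$. For some $j$ with $\gamma_j>0$, the state $\sigma$ does not
preserve the span of the first $j$ basis vectors. Thus
$(\wedge^j\sigma)_{[j],J}\ne0$ for some $J\ne[j]$. For $h\in H_\rho$, let $C$ be
the $2\times2$ principal submatrix of $\wedge^j(h^\dagger\sigma h)$ with indices
$[j]$ and $J$. Put $z_h=C_{12}/C_{11}$ and $g_h=C_{11}^2/\det C$.

For $M>0$, the quantity $pM^{-1}p^\dagger$ is the maximum of
$|p\xi|^2/\xi^\dagger M\xi$ over nonzero column vectors $\xi$. Restrict $\xi$ to
the two chosen coordinates and complete the square. With $z=p_J(u)$,
\eqref{eq:W-minors} gives
\[
 W_j(u,I)\ge1+|z|^2,\qquad W_j(u,h^\dagger\sigma h)\ge1+g_h|z-z_h|^2 .
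\]
Let $K\subset H_\rho$ be compact with $\mu(K)\ge1-\epsilon$. Suppose that
polynomials $q_N$ of degree at most $N$ satisfy $q_N(0)=1$ and
\begin{equation}\label{eq:scalar}
 |q_N(z)|^2\le e^{o(N)}(1+|z|^2)^N,\qquad
 |q_N(z)|^2\le e^{-Nx+o(N)}(1+g_h|z-z_h|^2)^N,
\end{equation}
uniformly in $z\in\mathbb C$ and $h\in K$. Proposition~\ref{prop:direct},
applied to $f_k=q_{\lfloor k\gamma_j\rfloor}\circ p_J$, then gives
$G_\epsilon(\rho\Vert\sigma)\ge\gamma_jx$.

For $0<\delta<1$, let
$\Omega_\delta=\{z:\delta\le|z|\le1/\delta,\ |\arg z|\ge\delta\}$. Its complement
is connected, so by Runge's theorem $z^{-2}$ is a uniform limit of polynomials
on $\Omega_\delta$. Hence there are a polynomial $q$ and $\delta_1>0$ such that
\begin{equation}\label{eq:runge}
 q(0)=1,\qquad q'(0)=0,\qquad
 |q(z)|\le e^{-1}\quad\text{if }\dist(z,\Omega_\delta)\le\delta_1 .
\end{equation}
This polynomial suffices for positivity. The cubic coefficient needs the
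following construction, which is given in Appendix~\ref{app:cubic}.

\begin{lemma}[Polynomials for one short gap]\label{lem:gap}
Fix $c>0$ and $0<g'<g$. For all sufficiently small $\epsilon$, there are
polynomials $q_N$ of degree at most $N$ with $q_N(0)=1$ such that, as
$N\to\infty$,
\[
 |q_N(z)|^2\le e^{o(N)}(1+c|z|^2)^N,\qquad
 |q_N(z)|^2\le e^{-Nx+o(N)}(1+g|z-e^{i\theta}|^2)^N,
\]
uniformly in $z\in\mathbb C$ and $\pi\epsilon\le|\theta|\le\pi$. Here
$x=g'\pi^2\epsilon^3/6-O(\epsilon^5\log(1/\epsilon))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}(ii) and the lower bound in (iii)]
The function $h\mapsto z_h$ is real analytic on the connected group $H_\rho$ and
is nonzero at $I$. It is therefore nonzero almost everywhere. Right
multiplication by $t\in\T^d$ multiplies it by a nontrivial character of $t$, so
its law is rotation invariant. For small $\delta$, the compact set
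$K=\{h:z_h\in\Omega_\delta\}$ thus has measure at least $1-\epsilon$. By
\eqref{eq:runge}, there is a constant $C_0\ge\deg q$ with
\[
 \log|q(z)|^2\le C_0\log(1+|z|^2),\qquad
 2+\log|q(z)|^2\le C_0\log(1+g_h|z-z_h|^2)
\]
for all $z\in\mathbb C$ and $h\in K$. Then $q_N=q^{\lfloor N/C_0\rfloor}$
satisfies \eqref{eq:scalar} with $x=2/C_0$, and the gain is positive.

If $\rho$ is nondegenerate, then $g_h$ is constant and $z_h/z_I$ is uniform on
$\T$. Apply Lemma~\ref{lem:gap} in the variable $z/z_I$, with $c=|z_I|^2$ and
$g=g_I|z_I|^2$. Letting $g'\uparrow g$ gives
$\liminf_{\epsilon\downarrow0}G_\epsilon(\rho\Vert\sigma)/\epsilon^3\ge\pi^2\gamma_jg/6$.
For qubits, $g=|\sigma_{12}|^2/\det\sigma$. For commuting qubits the claimed
coefficient is zero, and the lower bound is immediate.
\end{proof}

\subsection{Converse bound}

We construct an analytic disc in $\cN$, centered at $I$, whose boundary stays
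close to the retained points $b_t$. Jensen's inequality on this disc bounds the
gain by a mean squared distance. The discarded phases have measure at most
$\epsilon$ and lie within $\pi\epsilon$ of a retained phase, which gives the
third power.

\begin{proof}[Proof of Theorem~\ref{thm:cubic}(i) and the upper bound in (iii)]
Let $x<G_\epsilon(\rho\Vert\sigma)$ and apply Proposition~\ref{prop:converse}.
Put $t(\zeta)=\diag(\zeta,\zeta^2,\dots,\zeta^d)$. By Fubini's theorem, after
absorbing an element of $\T^d$ into $h_0$, the closed set
$E=\{\zeta\in\T:t(\zeta)\in A\}$ has measure at least $1-\epsilon$. For
$\zeta\in\T$, let $\zeta e^{i\psi(\zeta)}$ be a nearest point of $E$, with
$|\psi|\le\pi$. The complementary arcs of $E$ have lengths $l_i$ with
$\sum_il_i\le2\pi\epsilon$. Hence, in $L^2(\T)$,
\begin{equation}\label{eq:psi}
 |\psi|\le\pi\epsilon,\qquad
 \|\psi\|^2=\frac1{2\pi}\sum_i\frac{l_i^3}{12}\le\frac{\pi^2\epsilon^3}3 .
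\end{equation}

Write $\sigma_0=b^\dagger\Lambda b$ and $t=t(\zeta e^{i\psi})\in A$. The entries
of $b_t$ are $b_{jl}\zeta^{l-j}e^{i(l-j)\psi}$. Let $\Pi_+$ and $\Pi_-$ be the
projections onto nonnegative and negative frequencies. Define $u(\zeta)\in\cN$ by
\[
 u_{jl}(\zeta)=b_{jl}\,\zeta^{l-j}\,\Pi_+e^{i(l-j)\psi}\qquad(j<l).
\]
These functions lie in every Hardy space $H^p$ with $p<\infty$ and vanish at the
origin. Thus $f\circ u$ is in $H^1$ and has value one at the origin, so
$\E\log|f\circ u|\ge0$. The disc does not depend on $n$. Inserting
\eqref{eq:converse}, dividing by $n$, and passing to the limit gives
\[
 x\le\E\log W^r(u,t^\dagger\sigma_0t).
\]

By \eqref{eq:W-shift}, $W_j(u,t^\dagger\sigma_0t)=W_j(I+Z,I)$, where
$Z=\Lambda^{1/2}(u-b_t)b_t^{-1}\Lambda^{-1/2}$ is strictly upper triangular. Let
$Z_i$ and $e_i$ be the $i$th rows of $Z$ and $u-b_t$. Hadamard's inequality gives
$\log W_j(I+Z,I)\le\sum_{i\le j}|Z_i|^2$. Therefore
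\begin{equation}\label{eq:rows}
 x\le\sum_i(r_i-r_d)\,\E|Z_i|^2,\qquad
 |Z_i|^2=\Lambda_{ii}\,e_i\,(t^\dagger\sigma_0^{-1}t)\,e_i^\dagger .
\end{equation}
We have $\|\Pi_-e^{ik\psi}\|\le\|e^{ik\psi}-1\|\le k\|\psi\|$. Also
$\Lambda_{ii}\sum_l|b_{il}|^2\le\|\Lambda^{1/2}b\|_\infty^2=\|\sigma\|_\infty$.
It follows that $\E|Z_i|^2\le(d-1)^2\kappa(\sigma)\|\psi\|^2$, and \eqref{eq:psi}
proves (i).

Let $d=2$. If $r_1=r_2$, then \eqref{eq:rows} gives $x\le0$. Otherwise $h_0$ is
diagonal, and \eqref{eq:rows} reads
\[
 x\le(r_1-r_2)\frac{|\sigma_{12}|^2}{\det\sigma}\,\|\Pi_-e^{i\psi}\|^2 .
\]
Since $\psi$ is real, $\|\Pi_-\psi\|^2\le\|\psi\|^2/2$. Together with
$|e^{i\psi}-1-i\psi|\le\psi^2/2$, this gives
$\|\Pi_-e^{i\psi}\|\le(2^{-1/2}+\pi\epsilon/2)\|\psi\|$. Equation \eqref{eq:psi}
now gives the upper bound in (iii).
\end{proof}

\section{Consequences for large systems and finitely many settings}

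Suppose that one sample consists of $k$ sites, so that covariance refers to
$U(d^k)$.

\begin{corollary}[Tensor powers]\label{cor:tensor}
For faithful $\rho,\sigma$, every $k\ge1$, and $0<\epsilon<1$,
\[
 0\le B_\epsilon(\rho^{\otimes k}\Vert\sigma^{\otimes k})-k\DR(\rho\Vert\sigma)
 \le\bigl(4\sqrt{2L_\epsilon}+2L_\epsilon\bigr)(\Tr\rho^2)^{k/2}.
\]
\end{corollary}

\begin{proof}
The reverse relative entropy is additive, being a limit of additive R\'enyi
divergences~\cite{AudenaertDatta}. Both $\|\rho-I/d\|_2$ and $r_1-r_d$ are at
most $(\Tr\rho^2)^{1/2}$. Apply \eqref{eq:purity-upper} to $\rho^{\otimes k}$.
\end{proof}

For noncommuting states, the limits $k\to\infty$ and $\epsilon\uparrow1$ of the
exponent per site therefore do not commute. Taking $k\to\infty$ first gives
$\DR(\rho\Vert\sigma)$. The other order gives $D(\rho\Vert\sigma)$ by
\cite[Theorem~4.8]{HC}, and this is strictly larger~\cite[Proposition~4.6]{GMPW}.

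\begin{corollary}[Devices with $m$ settings]\label{cor:settings}
Let $\rho,\sigma$ be faithful, $0<\epsilon<1$, and $m\ge1$. For each $n$, let
$M_n^1,\dots,M_n^m$ be arbitrary POVMs on $n$ copies. Suppose that for all large
$n$ and every $U\in U(d)$, one of them, followed by a suitable decision rule,
tests $U\rho U^\dagger$ against $U\sigma U^\dagger$ with type-I error at most
$\epsilon$ and type-II error at most $e^{-nR}$. Then
\[
 R\le\DR(\rho\Vert\sigma)+2\log\frac m{1-\epsilon}.
\]
\end{corollary}

\begin{proof}
Choose $U$ from Haar measure and $i$ uniformly. Rotate every copy by $U$, apply
$M_n^i$, and record $U$, $i$, and the outcome. This measurement is covariant.
Let $U'$ be a nearest point to $U$ in a finite $n^{-2}$-net. If $i$ is the
setting assigned to $U'$, apply the rule for $U'$, and otherwise reject. By
faithfulness, replacing $U$ by $U'$ changes all probabilities by a factor
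$1+O(1/n)$. The null acceptance probability is thus at least
$(1-\epsilon)/m-o(1)$, and the type-II exponent is at least $R$. Apply
Theorem~\ref{thm:universal} at tolerances decreasing to $1-(1-\epsilon)/m$.
\end{proof}

\section{Discussion and open problems}

The covariant Stein exponent exceeds Keyl's at every positive tolerance for
every faithful noncommuting pair. The excess is at most cubic at small
tolerance, is bounded independently of the dimension at fixed tolerance, and is
small when the null state has low purity.

Three quantities remain undetermined. For $d\ge3$ and $\epsilon<0.93$, the
supremum of the gain over all pairs lies between $S_\epsilon$ and $2L_\epsilon$.
The threshold $0.93$ was not optimized, but the qutrit example shows that some
threshold is necessary. For $d\ge3$, we do not know the cubic coefficient. When
$\rho$ has repeated eigenvalues, our upper bounds and the positivity statement
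hold, but we have not found the exact order of the gain.

For qubits, the test that attains the cubic coefficient retains a single arc of
phases. This settles the choice of retained phases to leading order as
$\epsilon\downarrow0$. The optimal set for a given pair at a fixed tolerance,
which is left open in~\cite{HC}, is not determined here.

\appendix

\section{Polynomials for the Hilbert--Schmidt lower bound}\label{app:HS}

Use the notation \eqref{eq:pairs}, and put $M=(\sum_jk_j^2)^{1/2}$. If $r_*$ is a
median of the eigenvalues, then
\begin{equation}\label{eq:M}
 \lim_{n\to\infty}\frac{M^2}{n^2}=\sum_{j\le d/2}(r_j-r_{d+1-j})^2
 \ge\sum_i(r_i-r_*)^2\ge\|\rho-I/d\|_2^2 .
\end{equation}
For $l\ge1$, let $X_l=M^{-1}\sum_jk_jz_j^l$, so that $\E|X_l|^2=1$. A power of
the Runge polynomial \eqref{eq:runge}, evaluated at $X_1$, is exponentially small
with high probability. Its degrees in the individual variables may be too
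large, and we correct them with a differential operator.

\smallskip\noindent\textbf{Step 1. A likely event.}
We claim that $\Pr\{|X_1|<\delta\}=O(\sqrt\delta)$, with an absolute constant. If
some $k_j\ge\sqrt\delta M$, condition on the other variables. The event then
confines $z_j$ to a disc of radius at most $\sqrt\delta$. Otherwise apply the
Berry--Esseen theorem to $\re X_1$, which has variance $1/2$ and independent
centered summands bounded by $\sqrt\delta$. This proves the claim.

The law of $X_1$ is rotation invariant, and $\Pr\{|X_1|>1/\delta\}\le\delta^2$.
We can thus fix $\delta$, depending only on $\epsilon$, with
$\Pr\{X_1\in\Omega_\delta\}\ge1-\epsilon/2$. By Markov's inequality, the event
\begin{equation}\label{eq:event}
 X_1\in\Omega_\delta,\qquad\sum_{l\ge2}2^{2-l}|X_l|/l\le2/\epsilon
\end{equation}
has probability at least $1-\epsilon$.

\smallskip\noindent\textbf{Step 2. The polynomial.}
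Take $q$ and $\delta_1$ from \eqref{eq:runge}. Choose $\eta>0$ so small that
$\varrho=\eta\deg q/\delta_1$ satisfies $\varrho\le1/2$ and
$2\varrho^2/\epsilon\le\eta/2$. All these choices depend only on $\epsilon$. Put
$N=\lfloor\eta M\rfloor$ and $\phi=q^N$, and define
\[
 Q(z)=\phi\Bigl(\frac1M\frac{\partial}{\partial s}\Bigr)
 \prod_j(1+sz_j)^{k_j}\Big|_{s=0}.
\]
Then $Q(0)=1$, and $Q$ has degree at most $k_j$ in $z_j$. Write the product as
$e^{MsX_1}\sum_lb_ls^l$. Taylor's formula for $\phi$ gives
\[
 Q(z)=\sum_{l\le N\deg q}\phi^{(l)}(X_1)\,M^{-l}b_l .
\]
On the event \eqref{eq:event}, expanding the logarithm of the product gives
$|\sum_lb_ls^l|\le e^{2M|s|^2/\epsilon}$ for $|s|\le1/2$. Cauchy's estimates then
give
\[
 |b_l|\le\varrho^{-l}e^{\eta M/2},\qquad
 |\phi^{(l)}(X_1)|\le l!\,\delta_1^{-l}e^{-N}\le(M\varrho)^le^{-N},
\]
where we used $l\le\eta M\deg q$. Hence $|Q|\le(1+N\deg q)e^{1-\eta M/2}$ on this
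event. Letting $n\to\infty$ and using \eqref{eq:M} gives
$\cR_\epsilon(r)\ge\eta\|\rho-I/d\|_2$. We may take $c_\epsilon=\eta$.

\section{A qutrit that exceeds the qubit bound}\label{app:qutrit}

We let the length of the discarded arc in one phase depend on a second phase.
Put $z=t_3/t_1$ and $y=t_3/t_2$, which are independent and uniform. Let
$n=100m$ with $m$ a positive integer, and let $\xi_\pm$ be the roots of
\[
 \xi^2-(1+z)\xi+z(1-\tau)=0 .
\]
Expand $\xi_+^n+\xi_-^n=\sum_lA_l(z)\tau^l$. Each $A_l$ is a polynomial of degree
at most $n$ that is divisible by $z^l$, and $A_0(0)=1$. For $|z|=|\tau|=1$ both
roots have modulus less than $3$, so $|A_l|\le2\cdot3^n$ on $\T$.

For small $s>0$, substitute $\tau=s(1+(y+y^{-1})/2)\in[0,2s]$ and set
\[
 \lambda=(102m,2m,0),\qquad
 P=t^\lambda(1+50sy)^m\sum_{l\le m}A_l(z)\tau^l .
\]
The monomials $z^ky^l$ in $t^{-\lambda}P$ have $0\le k\le n$ and $-k\le l\le2m$,
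and the constant term is one. All exponents of $P$ therefore lie in $[0,102m]$.
In three variables this shows that $P$ is $\lambda$-monic.

For sufficiently small $s$, the omitted terms with $l>m$ sum to at most $2^{-n}$
in modulus. If $\sin^2(\frac12\arg z)\ge\tau$, the numbers $z^{-1/2}\xi_\pm$ are
complex conjugates, so $|\xi_\pm|^2=1-\tau$. On this set,
\[
 \frac1n\log|P|^2\le-\tau+s\re y+25s^2+o(1)=-s+25s^2+o(1).
\]
Its complement has measure
\[
 \epsilon=\E F(\sqrt\tau)=\frac{4\sqrt2}{\pi^2}\sqrt s\,(1+O(s)).
\]
This measure is continuous in $s$, so it takes every sufficiently small positive
value. For $r=(103,3,1)/107$, the gaps of $\lambda$ equal $1.07\,n\gamma_j$.
Theorem~\ref{thm:formula} gives
\[
 \liminf_{\epsilon\downarrow0}\frac{G_\epsilon(\rho)}{\epsilon^2}
 \ge\frac{\pi^4}{32\cdot1.07}>\frac{\pi^2}4
 =\lim_{\epsilon\downarrow0}\frac{S_\epsilon}{\epsilon^2}.
\]

\section{Polynomials for the cubic law}\label{app:cubic}

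\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Put $a=\pi\epsilon$, $M=g'N$, and $A=\{e^{i\theta}:a\le|\theta|\le\pi\}$. Terms
$o(1)$ tend to zero as $N\to\infty$ at fixed $a$, uniformly on the stated
regions. Constants in $O(\cdot)$ do not depend on $a$ or $N$.

\smallskip\noindent\textbf{Step 1. A Gaussian average.}
Let $\ell(\theta)$ be the angular distance from $e^{i\theta}$ to $A$, and put
$\varphi=\ell^2/2$. Its Fourier coefficients are real and absolutely summable.
They satisfy $|\varphi_k|\le\varphi_0=a^3/(6\pi)$, and $\varphi_1>0$ for small
$a$. The function $\Phi(z)=\varphi_0+2\sum_{k\ge1}\varphi_kz^k$ has real part
$\varphi$ on $\T$. Write $e^{M\Phi/2}=\sum_{k\ge0}c_kz^k$, so that
$|c_k|\le e^{Ma^2/4}$. Define the entire function
\[
 \Psi_\infty(z)=\sum_{k\ge0}c_ke^{-k^2/(2M)}z^k .
\]
For $z=e^{y+i\theta}$, termwise integration gives
\begin{align}
 \Psi_\infty(z)&=\sqrt{\frac M{2\pi}}\int_{\mathbb R}
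 e^{M[\Phi(e^{is})-(s-\theta+iy)^2]/2}\,ds,\label{eq:int1}\\
 \Psi_\infty(z)&=\sqrt{\frac M{2\pi}}\int_{\mathbb R}
 e^{M[\Phi(ze^{is})-s^2]/2}\,ds\qquad(|z|\le1).\label{eq:int2}
\end{align}
The triangle inequality for $\ell$ gives
$\varphi(s)-(s-\theta)^2\le\ell(\theta)^2$. For $|z|\le\varrho<1$,
\[
 \re\Phi(ze^{is})-s^2
 \le\varphi_0+2\varphi_1\re z+\frac{2\varphi_0|z|^2}{1-\varrho}
 +\bigl(2\varphi_0|z||s|-s^2\bigr),
\]
and the last bracket is at most $\varphi_0^2|z|^2$. These bound the exponents in
\eqref{eq:int1} and \eqref{eq:int2}. Since $\Phi$ is bounded, both integrands
have Gaussian tails, and integration costs only a factor $e^{o(N)}$.

\smallskip\noindent\textbf{Step 2. Truncation.}
Let $\Psi$ be the sum of the terms of $\Psi_\infty$ with $k\le4\sqrt aM$, and put
$V=M^{-1}\log|\Psi|^2$. Then $V(0)=\varphi_0$. For $y\le\sqrt a$, each omitted
term is at most $e^{Ma^2/4-k\sqrt a}$ in modulus, so their sum tends to zero. We
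obtain
\begin{align}
 V&\le y^2+\ell(\theta)^2+o(1)&&(y\le\sqrt a),\label{eq:V1}\\
 V&\le\varphi_0+2\varphi_1\re z+\frac{3\varphi_0}{1-\varrho}|z|^2+o(1)
 &&(|z|\le\varrho),\label{eq:V2}\\
 V&\le(1+a)\min\{y^2,8\sqrt a\,y\}+o(1)&&(y\ge\sqrt a).\label{eq:V3}
\end{align}
The first two follow from Step~1, since their main terms are nonnegative. For
the third, bound the retained terms separately. This gives
$V\le a^2/2+\max_{0\le l\le4\sqrt a}(2ly-l^2)+o(1)$, and the minimum in
\eqref{eq:V3} is at least $a$.

Choose $\beta>0$ with $g'<(1-\beta)g$. We claim that for small $a$,
\begin{equation}\label{eq:obstacle}
 g'V(z)\le(1-\beta)\log\bigl(1+g\dist(z,A)^2\bigr)+o(1)\qquad(z\in\mathbb C).
\end{equation}
For $|y|\le y_0$, we have
$\dist(z,A)^2=|e^{y+i\ell}-1|^2=(1+O(y_0+a))(y^2+\ell^2)$. Thus \eqref{eq:V1} and
\eqref{eq:V3} give the claim on this annulus for a sufficiently small fixed
$y_0$. For $y\le-y_0$, \eqref{eq:V2} gives $V\le O(a^3)+o(1)$, while the
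logarithm in \eqref{eq:obstacle} is bounded below by a positive constant. For
$y\ge y_0$, \eqref{eq:V3} gives $V\le O(\sqrt a)y+o(1)$, while the logarithm is
at least a positive multiple of $y$. This proves the claim.

\smallskip\noindent\textbf{Step 3. Removing the linear term.}
Set
\[
 q_N(z)=e^{-M\varphi_0/2}\,\Psi(z)\,(1-z/a^2)^{\lfloor M\varphi_1a^2\rfloor}.
\]
Then $q_N(0)=1$, and the degree is at most $N$ for small $a$. Let $V_1$ be
$M^{-1}$ times the logarithm of the squared modulus of the last factor. The
inequalities $\log|1-\zeta|^2\le-2\re\zeta+|\zeta|^2$ and $|1-\zeta|\le1+|\zeta|$
give
\begin{align}
 V_1&\le-2\varphi_1\re z+O(a)|z|^2+o(1)&&(|z|\le1/2),\label{eq:fix1}\\
 V_1&\le O(a^5\log(1/a))\log(2+|z|)&&(z\in\mathbb C).\label{eq:fix2}
\end{align}
We have $N^{-1}\log|q_N|^2=g'(V+V_1-\varphi_0)$. For $|z|\le1/2$, this is at most
$O(a)|z|^2+o(1)$ by \eqref{eq:V2} and \eqref{eq:fix1}. On the whole plane it is
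at most $O(\sqrt a)\log(2+|z|)+o(1)$, by \eqref{eq:V3}, \eqref{eq:fix2}, and the
maximum principle on $|z|\le e^{\sqrt a}$. For small $a$, these two bounds give
the first inequality of the lemma.

Finally, $\log(2+|z|)\le O(1)+\log(1+g\dist(z,A)^2)$. Adding \eqref{eq:obstacle}
and $g'$ times \eqref{eq:fix2} therefore gives, for small $a$,
\[
 \frac1N\log|q_N(z)|^2\le-g'\varphi_0+O(a^5\log(1/a))
 +\log\bigl(1+g\dist(z,A)^2\bigr)+o(1).
\]
Since $\varphi_0=\pi^2\epsilon^3/6$, this is the second inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{HiaiPetz}
F.~Hiai and D.~Petz, The proper formula for relative entropy and its asymptotics
in quantum probability, \emph{Commun. Math. Phys.} \textbf{143} (1991), 99--114.

\bibitem{OgawaNagaoka}
T.~Ogawa and H.~Nagaoka, Strong converse and Stein's lemma in quantum hypothesis
testing, \emph{IEEE Trans. Inf. Theory} \textbf{46} (2000), 2428--2433.

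\bibitem{HC}
M.~Hayashi and H.-C.~Cheng, Quantum hypothesis testing with covariant
measurements, arXiv:2611.35770 (2026).

\bibitem{Keyl}
M.~Keyl, Quantum state estimation and large deviations,
\emph{Rev. Math. Phys.} \textbf{18} (2006), 19--60.

\bibitem{GMPW}
A.~Grootveld, A.~Maloney, J.~Pollack, and P.~Wu, The optimal rate function in
covariant quantum state tomography, arXiv:2606.16948 (2026).

\bibitem{HayashiFang}
M.~Hayashi and K.~Fang, preprint (2026), Corollary~26, as cited in
\cite[Ref.~18]{HC} and \cite[Section~1.3]{GMPW}.

\bibitem{Lubinsky}
D.~S.~Lubinsky, Small values of polynomials: Cartan, P\'olya and others,
\emph{J. Inequal. Appl.} \textbf{1} (1997), 199--222.

\bibitem{Ransford}
T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University
Press, 1995.

\bibitem{CarberyWright}
A.~Carbery and J.~Wright, Distributional and $L^q$ norm inequalities for
polynomials over convex bodies in $\mathbb R^n$, \emph{Math. Res. Lett.}
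\textbf{8} (2001), 233--248.

\bibitem{NSV}
F.~Nazarov, M.~Sodin, and A.~Volberg, The geometric
Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for volumes of
sublevel sets of polynomials, and distribution of zeroes of random analytic
functions, arXiv:math/0108212 (2001).

\bibitem{DefantMastylo}
A.~Defant and M.~Masty{\l}o, $L^p$-norms and Mahler's measure of polynomials on
the $n$-dimensional torus, arXiv:1508.05556 (2015).

\bibitem{FultonHarris}
W.~Fulton and J.~Harris, \emph{Representation Theory: A First Course}, Springer,
1991.

\bibitem{KeylWerner}
M.~Keyl and R.~F.~Werner, Estimating the spectrum of a density operator,
\emph{Phys. Rev. A} \textbf{64} (2001), 052311.

\bibitem{AldousBrown}
D.~J.~Aldous and M.~Brown, Inequalities for rare events in time-reversible Markov
chains I, in \emph{Stochastic Inequalities}, IMS Lecture Notes--Monograph Series
\textbf{22} (1992), 1--16.

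\bibitem{AudenaertDatta}
K.~M.~R.~Audenaert and N.~Datta, $\alpha$-$z$-R\'enyi relative entropies,
\emph{J. Math. Phys.} \textbf{56} (2015), 022202.

\end{thebibliography}

\end{document}
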